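# Local Uniqueness in Dictionary Learning below the Rigidity Count

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many data points are needed to make a dictionary of $n$ vectors in $\mathbb R^d$ locally unique at sparsity $s$, where $2\le s<d$. Sitharam, Tarifi and Wang asked for this number, and their rigidity count shows that generic data need at least $\frac{d-1}{d-s}n$ points. We prove that the answer over the reals is $\big(\frac{d}{d-1}+o(1)\big)n$, whatever the sparsity. For $s=2$ it is exactly $\lceil \frac{dn}{d-1}\rceil$ once $n\ge 3(d-1)$. For $s=d-1$ the count is too large by a factor of about $d$.

The lower bound assumes no genericity. It is asymptotically attained for random dictionaries from any density, by data in general position and with the supports unknown. The same threshold governs the existence of strict local minima of the least-squares objective. The constructions are pinned subspace-incidence frameworks that have many infinitesimal motions, all blocked at second order by a single stress.

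## 1 Introduction

Fix integers $2\le s<d$. A *dictionary* is a matrix $D=[p_1\dots p_n]$ with nonzero columns in $\mathbb R^d$, called *atoms*. It *$s$-represents* the data $X=[x_1\dots x_m]$ if $X=D\Theta$, where each column of $\Theta$ has at most $s$ nonzero entries. The scale of an atom is irrelevant, so we also regard $D$ as a point of $\mathbb P^{d-1}(\mathbb R)^n$. We call $D$ *locally unique for $X$* if it is an isolated point of the set of dictionaries that $s$-represent $X$.

**Problem 1** (Question 3 of [12]). Let $\mu_s(D)$ be the least size of a data set for which $D$ is locally unique, or $\infty$ if there is none. How small can $\mu_s(D)$ be for a dictionary with $n$ atoms?

### 1.1 Review: Counting Bounds and Identifiability

Sitharam, Tarifi and Wang [12, 13] view each data point as a pin that the span of $s$ atoms must contain. A pin imposes $d-s$ equations, and an atom has $d-1$ degrees of freedom. Hence a generic framework can be rigid only if

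$$(d-s)\,m\ \ge\ (d-1)\,n. \tag{1}$$

We call (1) the *rigidity count*. It is our benchmark; our proofs use no result of [12, 13].

Other work gives sufficient conditions for different notions of uniqueness. Garfinkle and Hillar [6] obtain global uniqueness from $n\big[(s-1)\binom ns+1\big]$ points under a spark condition. Cohen and Gillis [2] need $O(d^3/(d-s)^2)$ points when $n=d$. Gribonval and Schnass [7] study local identifiability for an $\ell_1$ criterion.

Real solutions are known to beat dimension counts elsewhere. Tensegrity structures can be rigid with fewer members than Maxwell's rule demands [1]. Connelly and Whiteley [4] formalized the mechanism as *prestress stability*, and we use their method. In signal recovery, Vinzant [14] and Xu [16] found systems in which 11 measurements suffice although the count predicts 12. We know of no earlier example below (1), and of no sharp bound for Problem 1.

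## 2 Contributions

**Contribution to machine learning.**

- We solve Problem 1 asymptotically for all $d$ and $s$, and exactly for $s=2$ and $n\ge3(d-1)$ (Theorem 1).
- We show that the optimum is asymptotically attained by almost every large random dictionary, provided the data are chosen for it (Theorem 2).
- We locate the sample size at which least-squares dictionary learning can first have strict local minima (Corollary 3).

**Contribution to combinatorial rigidity.**

- We prove a necessary count for rigidity that holds without genericity (Lemma 4).
- We show that prestress stability of a pinned subspace-incidence framework survives every small motion of the atoms, if the pins are adjusted (Lemma 6). This lets us design frameworks in very degenerate position.
- We construct prestress stable frameworks of optimal density (Propositions 10 and 13).

## 3 Classification of Uniqueness Requirements

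A family of vectors is in *general position* if every subfamily of at most $d$ vectors is linearly independent. We call $X$ *nondegenerate for $D$* if $D$ and $X$ are each in general position, and every data point has exactly one representation by at most $s$ atoms, with $s$ nonzero coefficients.

For such data, the dictionaries near $D$ that represent $X$ are cut out by $(d-s)m$ equations in $(d-1)n$ unknowns. Standard dimension arguments then give the first three rows below.

| Requirement on $D$ | Number of data points |
|---|---|
| Isolated, for a generic framework [12] | at least $\frac{d-1}{d-s}n$ |
| Isolated among complex dictionaries | at least $\frac{d-1}{d-s}n$ |
| Infinitesimally rigid | at least $\frac{d-1}{d-s}n$ |
| Isolated among real dictionaries (this paper) | minimum $\big(\frac d{d-1}+o(1)\big)n$ |

Our notion of local uniqueness is the neighborhood definition that [12] gives for frameworks. We do not claim that the whole solution set is finite. Section 5.6 shows that our large data sets also have other, distant dictionaries.

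## 4 Main Result: The Sharp Threshold for Local Uniqueness

### 4.1 Frameworks, Flexes and Stresses

A *framework* $(H,D,\Theta)$ consists of an $s$-uniform hypergraph $H=(V,E)$, atoms $p_v$, and coefficients $\theta_{ve}$ that are nonzero exactly when $v\in e$. The atoms of each edge must be linearly independent. The *pin* of $e$ is $x_e=\sum_{v\in e}\theta_{ve}p_v$.

Consider pairs $(\delta,\eta)$ with $\delta_v\in\mathbb R^d$ for each vertex and $\eta_{ve}\in\mathbb R$ for each incidence. Such a pair is a *flex* if

$$\sum_{v\in e}(\theta_{ve}\delta_v+\eta_{ve}p_v)=0\qquad(e\in E).$$

A flex is *trivial* if $\delta_v=c_vp_v$ and $\eta_{ve}=-c_v\theta_{ve}$ for some scalars $c_v$. In a flex, $\delta$ determines $\eta$. The framework is *infinitesimally rigid* if all its flexes are trivial.

A *stress* is a family $\Omega=(\omega_e)_{e\in E}$ of vectors in $\mathbb R^d$ such that

$$\langle\omega_e,p_v\rangle=0\quad(v\in e),\qquad \sum_{e\ni v}\theta_{ve}\omega_e=0\quad(v\in V).$$

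Its *energy* is the quadratic form

$$Q(\delta,\eta)=\sum_{e}\sum_{v\in e}\eta_{ve}\langle\omega_e,\delta_v\rangle .$$

The stress equations show that adding a trivial flex does not change $Q$. The framework is *stable* (that is, prestress stable) if some stress has $Q>0$ on every nontrivial flex. It is *spread* if every set of at most $d$ columns of $\Theta$ is linearly independent.

Both properties are preserved by disjoint unions and by invertible linear maps of $\mathbb R^d$. They are also preserved when an atom is rescaled and its coefficients are scaled inversely.

### 4.2 Statement of Results

All implied constants depend only on $d$ and $s$.

**Theorem 1 (Main Theorem).**

(a) *Every dictionary with $n\ge2$ atoms has $\mu_s(D)\ge \frac{dn}{d-1}$.*

(b) *If $s=2$ and $n\ge3(d-1)$, then $\mu_2(D)=\lceil\frac{dn}{d-1}\rceil$ on a nonempty open set of dictionaries with $n$ atoms.*

(c) *If $s\ge3$ and $n$ is large, then $\mu_s(D)\le\frac{dn}{d-1}+O(n^{1-1/s})$ on a nonempty open set of dictionaries with $n$ atoms.*

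*For large $n$, the bounds in (b) and (c) are attained by nondegenerate data.*

**Example 1.** Let $d=3$ and $s=2$, and take as atoms the six permutations of $(0,1,3)$. This dictionary is locally unique for the nine data points obtained by permuting $(3,6,11)$ and $(1,1,6)$. The rigidity count asks for twelve. The verification is in Section 5.4.

**Theorem 2 (Random dictionaries).** *Let $p_1,p_2,\dots$ be independent samples from any probability density on $S^{d-1}$, and let $D_n=[p_1\dots p_n]$. Almost surely,*

$$\lim_{n\to\infty}\frac{\mu_s(D_n)}{n}=\frac d{d-1}.$$

*The limit is the same if the data must be nondegenerate.*

For $Y\in\mathbb R^{d\times m}$, consider minimizing the Frobenius error $\|D\Theta-Y\|^2$ over dictionaries with $n$ atoms and matrices $\Theta$ with $s$-sparse columns. A local minimum is *strict* if every nearby feasible pair, other than its rescalings, has a larger value. Spurious local minima are known to occur in factorization with fixed supports [11]. We obtain a sharp threshold for strict ones.

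**Corollary 3 (Least squares).** *If $n\ge2$ and $m<\frac{dn}{d-1}$, then no $Y$ has a strict local minimum. For every large $n$ there is an $m\le \frac{dn}{d-1}+O(n^{1-1/s})$ and a nonempty open set of matrices $Y$ that have a strict local minimum of positive value, although their global minimum is zero. For $s=2$ one can take $m=\lceil\frac{dn}{d-1}\rceil$.*

## 5 Proof of Results

### 5.1 The Lower Bound

When the coefficients are frozen, the incidence conditions become linear, as for parallel redrawings [15].

**Lemma 4.** *Let $X=D\Theta$ with $(d-1)m<dn$. Suppose that the atoms are not all parallel, and that each column of $\Theta$ is supported on at most $s$ linearly independent atoms. Then there are $s$-sparse factorizations $X=D'\Theta'$ arbitrarily close to $(D,\Theta)$ in which $D'$ is projectively different from $D$.*

*Proof.* Discard the zero columns of $\Theta$, and form the bipartite incidence graph of its nonzero entries. Some component, with atom set $V'$ of size $n'$ and column set $E'$ of size $m'$, satisfies $(d-1)m'<dn'$.

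Let $\Theta'$ be close to $\Theta$ and differ from it only in the columns $E'$. Put $q_w=p_w$ for $w\notin V'$, and consider the following system in the unknowns $(q_v)_{v\in V'}$:

$$\sum_v\theta'_{ve}q_v\in\mathbb R x_e\qquad(e\in E'). \tag{2}$$

A solution close to $D$ gives a factorization of $X$, after the columns of $\Theta'$ are multiplied by scalars close to 1.

Let $A:(\mathbb R^d)^{V'}\to\bigoplus_{e\in E'}\mathbb R^d/\mathbb Rx_e$ be the linear map of (2) at $\Theta'=\Theta$. Its kernel contains $(p_v)$. If it contains $(c_vp_v)$, then $c$ is constant on each support by independence, and so constant on $V'$. Therefore, if $\dim\ker A\ge2$, moving within $\ker A$ proves the lemma.

Otherwise $dn'-(d-1)m'=1$ and $A$ is onto. Then (2) has solutions tending to $D$ as $\Theta'\to\Theta$. It remains to choose $\Theta'$ so that no solution has the form $q_v=c_vp_v$ with all $c_v\ne0$.

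Suppose some column $e\in E'$ has support $\{v\}$. Give it a small coefficient on an atom not parallel to $p_v$. This is allowed since $s\ge2$, and it excludes such solutions.

Suppose instead that all supports in $E'$ have size at least 2. Since $m'=n'+\frac{n'-1}{d-1}\ge n'$, the component has at least $m'+n'$ incidences, so it contains a cycle. Multiply one coefficient on the cycle by $1+\varepsilon$. For a solution $(c_vp_v)$, the quantity $c_v\theta'_{ve}/\theta_{ve}$ has a common value $\lambda_e$ over the support of $e$. The unchanged incidences connect the component, so all $c_v$ and $\lambda_e$ in it are equal. The changed incidence contradicts this. ∎

*Proof of Theorem 1(a).* If all atoms are parallel, one of them represents the data and the others are free. Otherwise, represent each data point with a minimal support and apply Lemma 4. ∎

### 5.2 From Stable Frameworks to Locally Unique Dictionaries

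Write $R(\delta,\eta)=\delta\Theta+D\eta$, so that the flexes form $\ker R$. Let $\mathcal T$ be the space of pairs $(\delta,\eta)$ with $\delta_v\perp p_v$ for all $v$. It is a complement of the trivial flexes. The next lemma is the standard prestress argument [4].

**Lemma 5.** *A stress $\Omega$ certifies stability if and only if $2Q+K\|R\|^2$ is positive definite on $\mathcal T$ for some $K>0$. In that case, with $Z=(D+\delta)(\Theta+\eta)-D\Theta$, the function*

$$2\langle\Omega,Z\rangle+K\|Z\|^2 \tag{3}$$

*on $\mathcal T$ has a critical point at $0$ with positive definite Hessian. In particular, $Z\neq0$ for all small nonzero $(\delta,\eta)\in\mathcal T$.*

*Proof.* Suppose $Q>0$ on the unit vectors of $\mathcal T\cap\ker R$. Then $Q>0$ on an open neighborhood of them in the unit sphere of $\mathcal T$. On the rest of the sphere $\|R\|$ is bounded away from zero, so a large $K$ works. The converse is clear.

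We have $Z=R+\delta\eta$, and the stress equations give $\langle\Omega,R\rangle=0$. Hence $\langle\Omega,Z\rangle=Q$. So (3) equals $2Q+K\|R\|^2$ up to terms of order at least three. ∎

**Lemma 6.** *If $(H,D,\Theta)$ is stable, then for every $D'$ close to $D$ there is a $\Theta'$ close to $\Theta$ such that $(H,D',\Theta')$ is stable. If the first framework is spread, so is the second.*

*Proof.* Let $S_e$ be the span of the atoms of $e$. Consider the map

$$(\Theta,\Omega)\longmapsto\Big(\sum_{e\ni v}\theta_{ve}\omega_e\Big)_v\in\bigoplus_v p_v^\perp,\qquad \omega_e\in S_e^\perp .$$

We claim that its derivative at the given coefficients and stress is onto. Let $\delta\in\bigoplus_vp_v^\perp$ be orthogonal to the image. Varying $\omega_e$ gives $\sum_v\theta_{ve}\delta_v\in S_e$, so $\delta$ extends to a flex. Varying $\theta_{ve}$ gives $\langle\omega_e,\delta_v\rangle=0$ for $v\in e$, so this flex has zero energy. By stability it is trivial, and so $\delta=0$.

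The spaces $S_e^\perp$ and $p_v^\perp$ vary smoothly with $D$. The implicit function theorem therefore gives nearby coefficients $\Theta'$ and a nearby stress for $D'$. The definiteness in Lemma 5 and the spread property are both open conditions. ∎

**Lemma 7.** *Let $(H,D,\Theta)$ be stable, with $D$ in general position. Then $\mu_s(D)\le|E|$. If the framework is spread, the data can be taken nondegenerate.*

*Proof.* Replace $\theta_{ve}$ by $\lambda_v\theta_{ve}$, with all $\lambda_v$ close to 1. The same $\Omega$ is still a stress, and it still certifies stability. As $\lambda$ varies, the pin $x_e$ ranges over an open subset of $S_e$. By general position, $S_e$ is not contained in the span of any other $s$ atoms. So for generic $\lambda$, each $x_e$ is independent of every set of $s$ atoms other than $e$.

These independences persist for $D'$ near $D$. If such a $D'$ represents the pins, it must therefore use the same supports, with nearby coefficients. Scale its atoms so that $p'_v-p_v\perp p_v$. Lemma 5 now gives $D'=D$.

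For a set $F$ of $d$ edges, the Cauchy–Binet formula gives

$$\det(x_e)_{e\in F}=\sum_{|S|=d}\det(D_S)\det(\Theta_{S,F})\prod_{v\in S}\lambda_v .$$

If the framework is spread, this polynomial in $\lambda$ is nonzero. A generic $\lambda$ then puts the pins in general position. ∎

### 5.3 Required Hypergraphs

We handle a small fraction of the atoms with less economical frameworks, which we call *fillers*.

**Lemma 8.** *There is an $n_0$ such that, for all $n\ge n_0$, almost every dictionary with $n$ atoms carries an infinitesimally rigid framework with $(d-1)n$ edges and the following property. For any nonempty set of at most $d$ edges, at least two vertices lie in exactly one of them. In particular, the framework is stable and spread.*

*Proof.* We first find a hypergraph whose incidence graph has girth greater than $2d$, and in which every edge has a distinguished vertex, its tail, so that each vertex is the tail of $d-1$ edges.

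Start from the bipartite multigraph with one vertex node and $d-1$ edge nodes. Join each edge node to the vertex node by $s$ links, one of them marked as the tail. Every finite multigraph has finite covers of arbitrarily large girth, because free groups are residually finite [8]. Such a cover is an example, say with $g$ vertices.

Now take $(d-1)(s-1)$ copies of it. Add one vertex as the tail of $d-1$ new edges, which together use one vertex from each copy. This is an example whose size is coprime to $g$. Disjoint unions of the two examples give all large $n$.

At most $d$ edges span a forest in the incidence graph, and its leaves are vertex nodes. This gives the stated property.

Infinitesimal rigidity means that the map $\delta\mapsto(\sum_v\theta_{ve}\delta_v \bmod S_e)_e$ is injective on $\bigoplus_vp_v^\perp$. This is a Zariski-open condition on $\Theta$, so it suffices to check one specialization. Put $\theta_{ve}=1$ at tails and $0$ elsewhere. A kernel element then has $\delta_v\in S_e$ for the $d-1$ edges with tail $v$. These edges meet only in $v$, so for generic $D$ their spans meet in $\mathbb Rp_v$. Hence $\delta=0$. ∎

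### 5.4 Sparsity Two: Twisted Prisms

The following framework is an incidence analogue of the tensegrity prisms of [3]. Let $d=3$, and identify $z\in\mathbb C$ with $(z,1)\in\mathbb R^3$. For $N\ge3$ put $\beta=\cot(\pi/N)$. Choose $\tau\in(0,1)$ such that

$$\beta^2(1-3\tau^2)>\tau^2(1+\tau^2), \tag{4}$$

and define $\psi\in(0,\pi)$ by $\cot(\psi/2)=\beta/\tau$.

The atoms are $u_j=e^{2\pi ij/N}$ and $v_j=e^{i\psi}u_j$, for $j\in\mathbb Z/N$. The edges are $u_ju_{j+1}$, $v_jv_{j-1}$ and the *rungs* $u_jv_j$. Their pins are, respectively,

$$\tfrac{1+\tau}2u_j+\tfrac{1-\tau}2u_{j+1},\qquad \tfrac{1+\tau}2v_j+\tfrac{1-\tau}2v_{j-1},\qquad \tfrac12u_j+\tfrac12v_j .$$

The rotations by multiples of $2\pi/N$ and the reflection $z\mapsto e^{i\psi}\bar z$ are symmetries.

**Lemma 9.** *This framework is stable.*

*Proof.* For a vertex $w\in e$, put $a_{we}=1/(w-x_e)$. At $u_0=1$, the edges to $u_1$, $u_{-1}$ and $v_0$ have

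$$a_+=\frac{1+i\beta}{1-\tau},\qquad a_-=\frac{1-i\beta}{1+\tau},\qquad a_0=1+\frac{i\beta}{\tau}.$$

With $\kappa=1/(1-\tau^2)$, these satisfy $a_+-a_--2\kappa\tau a_0=0$. Give the three incidences the weights $\nu=1,-1,-2\kappa\tau$. Transport the weights by the rotations, and by the reflection with a change of sign. Then $\sum_{e\ni w}\nu_{we}a_{we}=0$ at every vertex, and the two ends of each edge have opposite weights.

Let $\omega_e$ represent the affine function

$$z\longmapsto\frac{\nu_{we}}{\theta_{we}}\operatorname{Im}\big(a_{we}(z-x_e)\big).$$

This function is the same for both ends $w$ of $e$, and it vanishes on the line of $e$. The relation at each vertex shows that $(\omega_e)$ is a stress.

Modulo trivial flexes, we may assume that each $\delta_w$ lies in $\mathbb C\times\{0\}$. On an edge $e=ww'$, put $U=a_{we}\delta_w$ and $U'=a_{w'e}\delta_{w'}$. The flex equation reads

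$$\eta_{we}=-\eta_{w'e}=\theta_{we}\theta_{w'e}(U'-U).$$

So $U$ and $U'$ have a common imaginary part $\alpha_e$. The edge contributes $\nu_{we}\alpha_e\operatorname{Re}(U'-U)$ to the energy. Summing over the edges gives

$$2Q=-\sum_w\operatorname{Im}(W_w\delta_w^2),\qquad W_w=\sum_{e\ni w}\nu_{we}a_{we}^2 .$$

Put $M=\tau^2(1+\tau^2)+\beta^2(1-3\tau^2)$. At $u_0$, write $\delta=\xi+i\zeta$ and $\alpha_\pm=\operatorname{Im}(a_\pm\delta)$. Then

$$W=(a_+-a_-)(a_++a_--a_0)=\kappa^2\Big(\frac{2M}\tau+8i\beta\tau^2\Big),$$

$$\alpha_+^2-\alpha_-^2=4\kappa^2\big(\tau(\beta^2\xi^2+\zeta^2)+\beta(1+\tau^2)\xi\zeta\big).$$

With $\Lambda=M/(\beta\tau(1+\tau^2))$, the mixed terms cancel in

$$-\operatorname{Im}(W\delta^2)+\Lambda(\alpha_+^2-\alpha_-^2)=4\kappa^2\tau\big(\beta(\Lambda\beta-2\tau)\xi^2+(\Lambda+2\beta\tau)\zeta^2\big).$$

Condition (4) says that $\Lambda\beta>2\tau$, so this form is positive definite. By symmetry the same holds at every vertex. The terms $\alpha_+^2-\alpha_-^2$ telescope around each polygon. Hence $Q>0$ unless $\delta=0$. ∎

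Example 1 is the case $N=3$, $\tau=1/5$, drawn in the plane where the coordinates sum to 4. Each of its nine points lies on only one line through two atoms. The second paragraph of the proof of Lemma 7 therefore applies with no perturbation.

**Proposition 10.** *For $s=2$ and $n\ge3(d-1)$, there is a stable framework with $n$ vertices and $\lceil\frac{dn}{d-1}\rceil$ edges. It is spread if $n\ge2d(d-1)$.*

*Proof.* Write $n=N(d-1)+r$ with $0\le r\le d-2$. Put $q=d-3$ and $\mathbb R^d=\mathbb R^3\oplus F$. Let $f_1,\dots,f_q$ be a basis of $F$, and put $f_0=0$.

Place the prism in $\mathbb R^3$. Replace each rung $uv$ by a path $u=w_0,w_1,\dots,w_q,v$, with $p_{w_j}=p_u+f_j$. Use the coefficients $(\frac12,-\frac12)$ on $w_{j-1}w_j$ and $(\frac12,\frac12)$ on $w_qv$. Give every edge of the path the vector $\omega$ of the old rung. This defines a stress on a framework with $N(d-1)$ vertices and $Nd$ edges.

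Given a flex, add trivial flexes at $w_1,\dots,w_q$ in turn, so that the two entries of $\eta$ on each $w_{j-1}w_j$ sum to zero. Then

$$\delta_{w_j}-\delta_{w_{j-1}}=c_j(p_{w_j}-p_{w_{j-1}}) \tag{5}$$

for some scalars $c_j$, and these edges contribute no energy. The right side of (5) lies in $F$. So projecting along $F$ gives a flex of the prism with the same energy, and $Q\ge0$.

Suppose $Q=0$. The projected flex is then trivial. Subtract it, scaling each $w_j$ as $u$ is scaled. Now every $\delta_w$ lies in $F$, and $\eta$ vanishes on the polygon edges and on the edges $w_qv$. Thus $(1+\tau)\delta_{u_j}=-(1-\tau)\delta_{u_{j+1}}$ for all $j$, which forces $\delta_{u_j}=0$. Likewise $\delta_{v_j}=0$, and hence $\delta_{w_q}=0$. The vectors $f_j-f_{j-1}$ are independent, so (5) gives $c_j=0$ for all $j$. The flex was trivial.

If $r>0$, join $u_0$ to $u_{\lfloor N/2\rfloor}$ by one more path, with $r$ new vertices. Choose them so that the $r+2\le d$ atoms of this path are independent. Use the coefficients $(1,-1)$ and zero stress. A flex vanishing at both ends can be normalized as in (5). The last edge then requires

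$$\sum_{j\le r}c_j(p_{w_j}-p_{w_{j-1}})\in\operatorname{span}(p_{w_r},p_{u_{\lfloor N/2\rfloor}}),$$

so $c_1=\dots=c_r=0$. Stability is preserved, and there are $Nd+r+1=\lceil\frac{dn}{d-1}\rceil$ edges.

Finally, let $N\ge2d$. A cycle is a polygon, or uses the extra path, or uses at least two subdivided rungs and two polygon edges. In each case its length exceeds $d$. So any $d$ edges form a forest, and their columns are independent. ∎

### 5.5 Higher Sparsity: A Lattice Framework

Let $s\ge3$. We build an infinite framework whose energy is a sum of variances, and then cut out a box. The design was suggested by Kingman's convexity theorem for nonnegative matrices [10], though the proof does not use it.

Put $\gamma=1-s$, $q=d-1-s$ and $I=\mathbb Z/(s+1)=\{0,\dots,s\}$. Let $b_0,\dots,b_s,f_1,\dots,f_q$ be an orthonormal basis of $\mathbb R^d$, and set $f_0=f_{q+1}=b_0$. Let $\epsilon_i$ denote the unit vectors of $\mathbb Z^I$.

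**Vertices.** At each *site* $h\in\mathbb Z^I$ with $\sum h_i=0$ there are $d-1$ vertices. The *ordinary* ones are $(a,h)$ for $1\le a\le s$, and the *auxiliary* ones are $[t,h]$ for $1\le t\le q$. We also write $[0,h]$ for $(1,h)$. The atoms are

$$p_{(a,h)}=\sum_{i\in I}\gamma^{h_i}b_i,\qquad p_{[t,h]}=\gamma^{h_0}f_t+\sum_{i\ne0}\gamma^{h_i}b_i .$$

**Edges.** At each site $g\in\mathbb Z^I$ with $\sum g_i=-1$ there are $d$ edges:

$$\begin{aligned}
A(k,g)&=\{(a,g+\epsilon_{k+a}):1\le a\le s\} &&(1\le k\le s),\\
C(t,g)&=\{[t,g+\epsilon_1]\}\cup\{[t+1,g+\epsilon_a]:2\le a\le s\} &&(0\le t<q),\\
C(q,g)&=\{[q,g+\epsilon_1]\}\cup\{(a,g+\epsilon_a):2\le a\le s\}.
\end{aligned}$$

The edge $A(k,g)$ has *color* $k$, and the edges $C(t,g)$ have color $0$. The incidences have the following description.

- An edge of color $k$ at $g$ has one vertex at each site $g+\epsilon_i$ with $i\ne k$.
- An ordinary vertex $(a,h)$ lies in one edge of each color $k\in I$, at the site $h-\epsilon_{k+a}$.
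- An auxiliary vertex at $h$ lies in $s$ edges, all of color 0, at the sites $h-\epsilon_1,\dots,h-\epsilon_s$.

**Pins.** All coefficients $\theta_{ve}$ equal 1. Since $\gamma+(s-1)=0$, the pin of $A(k,g)$ is $s\gamma^{g_k}b_k$. The pin of $C(t,g)$ is $\gamma^{g_0}z_t$, where $z_t=f_t-\gamma f_{t+1}$. As $|\gamma|>1$, the vectors $z_0,\dots,z_q$ form a basis of $\operatorname{span}(f_0,\dots,f_q)$.

The atoms of an edge of color $k$ are independent. Indeed, the coordinates $b_i$ with $i\ne k$ force all coefficients of a relation to be equal, and the pin is nonzero.

**Stress.** For an edge $e$ of color $k$ at $g$, and a vertex $v\in e$ at $h$, define

$$\omega_e=\sum_{i\ne k}\gamma^{-g_i}b_i,\qquad r^i_{ve}=\begin{cases}0&i=k,\\ \gamma&h=g+\epsilon_i,\\ 1&\text{otherwise.}\end{cases}$$

In each of the following sums, the nonzero terms are one $\gamma$ and $s-1$ ones, unless there are none. Hence

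$$\sum_{v\in e}r^i_{ve}=0,\qquad\sum_{i\in I}r^i_{ve}=0,\qquad\sum_{e\ni v}r^i_{ve}=0. \tag{6}$$

Since $\omega_e=\sum_ir^i_{ve}\gamma^{-h_i}b_i$, the last two identities say that $(\omega_e)$ is a stress.

**Lemma 11.** *Every finitely supported flex has $Q\ge0$, with equality only if it is trivial.*

*Proof.* For $v$ at site $h$, put $y^i_v=\gamma^{-h_i}\langle b_i,\delta_v\rangle$ and $w^i_{ve}=y^i_v+\eta_{ve}$. If $i$ is not the color $k(e)$ of $e$, the $b_i$-coordinate of the flex equation reads $\sum_{v\in e}r^i_{ve}w^i_{ve}=0$.

We have $Q=\sum r^i_{ve}\eta_{ve}y^i_v$, summed over all incidences and all $i$. By (6), the sums $\sum r^i_{ve}(y^i_v)^2$ and $\sum r^i_{ve}\eta_{ve}^2$ vanish. Therefore $2Q=\sum r^i_{ve}(w^i_{ve})^2$.

For $e$ at $g$ and $i\ne k(e)$, let $w^i_{*e}$ be the value of $w^i_{ve}$ at the vertex with site $g+\epsilon_i$. Since $\sum_vr^i_{ve}=\sum_vr^i_{ve}w^i_{ve}=0$, we may subtract $w^i_{*e}$ inside each square. This removes the only term with a negative coefficient, and gives

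$$2Q=\sum_e\ \sum_{i\ne k(e)}\ \sum_{v\in e}\big(w^i_{ve}-w^i_{*e}\big)^2\ \ge0. \tag{7}$$

Now suppose $Q=0$. Then $y^i-y^j$ is constant on every edge whose color is neither $i$ nor $j$. We show in three steps that the flex is trivial.

*Step 1: normalization.* Fix $i\ne0$. Since $s\ge3$, there are two colors $k\neq k'$ outside $\{0,i\}$. Go from $(1,h)$ along color $k$ to a vertex $(2,\cdot)$, and then along color $k'$ to a vertex $(1,\cdot)$. The site changes by

$$\epsilon_{k+2}-\epsilon_{k+1}+\epsilon_{k'+1}-\epsilon_{k'+2}\ne0 .$$

So $y^i-y^0$ is periodic on the vertices $(1,h)$. It has finite support, so it vanishes there. The edges of color $k$ then show that it vanishes at all ordinary vertices. Using the edges $C(t,g)$ and induction on $t$, we also get $y^1=\dots=y^s$ at all auxiliary vertices.

Subtract the trivial flex with $c_v=y^1_v$. Now $\delta_v\in\operatorname{span}(f_1,\dots,f_q)$ at ordinary vertices, and $\delta_v\in\operatorname{span}(f_0,\dots,f_q)$ at auxiliary ones. By (7), $\eta_{ve}$ is constant on each edge, so

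$$\sum_{v\in e}\delta_v\in\mathbb Rx_e . \tag{8}$$

*Step 2: ordinary vertices.* On $A(k,g)$ the sum in (8) is orthogonal to the pin, so it is zero. Suppose $\delta_{(a,h)}\ne0$, with $h_0$ minimal among such ordinary vertices. The other vertices of $A(-a,h-\epsilon_0)$ have sites with zeroth coordinate $h_0-1$, so $\delta$ vanishes on them. This is a contradiction.

*Step 3: auxiliary vertices.* Fix $j\in\{0,\dots,q\}$, and let $\phi(v)$ be the $z_j$-coordinate of $\delta_v$. By (8), $\phi$ sums to zero on $C(t,g)$ for every $t\ne j$. Taking $t=q,q-1,\dots,j+1$ in turn gives $\phi[t,\cdot]=0$ for $t>j$.

Next take $t=0,\dots,j-1$ in turn. If $\phi[t,\cdot]=0$, then $\sum_{a=2}^s\phi[t+1,g+\epsilon_a]=0$ for all $g$. A site $h$ in the support of $\phi[t+1,\cdot]$ with $h_2$ minimal would violate this at $g=h-\epsilon_2$. So $\phi=0$ for each $j$, and $\delta=0$. ∎

**Lemma 12.** *The lattice framework is spread.*

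*Proof.* Let $\mathcal S$ be the finite nonempty support of a linear dependence among the columns. No vertex lies in exactly one edge of $\mathcal S$. We show that $|\mathcal S|>d$.

Take an edge of $\mathcal S$ whose site $g$ has $g_j$ maximal. If its color were not $j$, it would have a vertex at $g+\epsilon_j$. All other edges through that vertex have a larger $j$-th coordinate, which is impossible. So every color occurs in $\mathcal S$.

Suppose $q\ge1$, and let $1\le t\le q$. A vertex $[t,h]$ lies in one edge of the family $C(t,\cdot)$, and its other edges belong to $C(t-1,\cdot)$. So if $\mathcal S$ meets $C(t,\cdot)$, it meets $C(t-1,\cdot)$.

Conversely, suppose $\mathcal S$ meets $C(t-1,\cdot)$. For $a=2$ and $a=3$, take such an edge with $g_a$ maximal. Its vertex $[t,g+\epsilon_a]$ forces an edge of $C(t,\cdot)$ into $\mathcal S$. The two edges so obtained are distinct, since their sites differ in coordinate 2. Therefore $|\mathcal S|\ge s+1+2q>d$.

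Suppose $q=0$, so that $d=s+1$. The formula for $A(k,g)$ then also describes color 0, and it shows that two edges share at most one vertex. If $|\mathcal S|=s+1$, every two edges of $\mathcal S$ must meet in a vertex lying in no third one. Their coefficients in the dependence would be pairwise opposite, which is impossible for three or more edges. ∎

**Proposition 13.** *For $s\ge3$ and large $n$, there is a stable spread framework with $n$ vertices and at most $\frac{dn}{d-1}+O(n^{1-1/s})$ edges.*

*Proof.* Call a vertex *inner* if its site satisfies $1\le h_1,\dots,h_s\le L$. There are $(d-1)L^s$ inner vertices. Keep the edges that contain an inner vertex; there are at most $d(L+1)^s$. Call their other vertices *boundary* vertices; there are $O(L^{s-1})$. To each boundary vertex attach a separate filler with $n_0$ vertices, moved by a linear map so that one of its vertices is identified with the boundary vertex.

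The kept edges leave a residual $\sum_e\omega_e\in p_v^\perp$ at a boundary vertex $v$. On a filler, the map $\Omega\mapsto(\sum_e\theta_{ue}\omega_e)_u$ is onto $\bigoplus_up_u^\perp$, because it is the transpose of the injective map in the proof of Lemma 8. So we can choose $\Omega$ on each filler to cancel the residual and balance its other vertices. This gives a stress on the whole framework.

Any flex is trivial on each filler. After subtracting a trivial flex, it vanishes on all the fillers, and in particular $\delta$ vanishes on the boundary. Extended by zero, it is a finitely supported flex of the lattice with the same energy. Lemma 11 gives stability.

A dependence among at most $d$ columns cannot use a filler edge. Indeed, Lemma 8 gives two vertices covered exactly once by the edges used from that filler, and only one of them can be the boundary vertex. So the framework is spread, by Lemma 12.

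Choose the largest $L$ for which this framework has at most $n-n_0$ vertices. Cover the remaining $O(L^{s-1})$ vertices by a disjoint filler. Then $n=(d-1)L^s+O(L^{s-1})$, and there are at most $dL^s+O(L^{s-1})$ edges. ∎

### 5.6 Proof of Main Theorem and Its Consequences

*Proof of Theorem 1(b) and (c).* Take the framework of Proposition 10 or 13. By Lemma 6, every dictionary in a neighborhood carries a stable framework on the same hypergraph, which is spread if $n$ is large. Apply Lemma 7 to the dictionaries in general position in this neighborhood. Equality in (b) follows from (a). ∎

*Proof of Theorem 2.* The lower bound is Theorem 1(a). For the upper bound, fix a small $\varepsilon>0$. Choose a stable spread framework with $B$ vertices and at most $(\frac d{d-1}+\varepsilon)B$ edges.

Work in an affine chart $\mathbb R^{d-1}$, in which the atoms have a density $\rho$. Let $\mathcal U$ be the set of $B$-tuples that carry a stable spread framework on the chosen hypergraph. By Lemma 6 it is nonempty and open. It is also invariant under translations and dilations. So there are $z_1,\dots,z_B\in\mathbb Z^{d-1}$ with $\prod_j(z_j+[0,1)^{d-1})\subseteq\mathcal U$.

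For $\sigma>0$ and $z\in\mathbb Z^{d-1}$, let $\pi_z$ be the probability of the cube $G_z=\sigma(z+[0,1)^{d-1})$. Any tuple with one atom in each of $G_{z+z_1},\dots,G_{z+z_B}$ belongs to $\mathcal U$. Put $w_z=\frac1B\min_j\pi_{z+z_j}$. Then

$$1\ \ge\ B\sum_zw_z\ \ge\ 1-\sum_j\|\rho(\cdot+\sigma z_j)-\rho\|_{L^1}.$$

Translation is continuous in $L^1$. So for small $\sigma$, some finite set $J$ satisfies $B\sum_{z\in J}w_z>1-\varepsilon$.

Almost surely, for all large $n$, each of the finitely many relevant cubes $G_y$ contains at least $(1-\varepsilon)\pi_yn$ atoms. Since $\sum_jw_{y-z_j}\le\pi_y$, we can form $\lfloor(1-\varepsilon)w_zn\rfloor$ tuples for each $z\in J$, all disjoint. For large $n$, between $\varepsilon n$ and $2\varepsilon n$ atoms remain.

Almost surely the atoms are in general position, and every finite set of at least $n_0$ of them carries a filler. Put a filler on the remaining atoms. The disjoint union is stable and spread, so Lemma 7 gives nondegenerate data of size at most

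$$\Big(\frac d{d-1}+\varepsilon+2(d-1)\varepsilon\Big)n .$$

Let $\varepsilon\to0$ along a sequence. ∎

*Proof of Corollary 3.* Let $m<\frac{dn}{d-1}$, and let $(D,\Theta)$ be feasible. If some support is dependent, its coefficients can move without changing $D\Theta$. If all atoms are parallel, weight can be shifted between two of them, unless $\Theta=0$, in which case $D$ is free. In every other case Lemma 4 applies to $X=D\Theta$. So no local minimum is strict.

For the second part, take the framework of Proposition 10 or 13, with its nonzero stress $\Omega$ and the constant $K$ of Lemma 5. Put $Y_0=D\Theta-\Omega/K$. Nearby feasible pairs have the same supports, and can be rescaled to the form $(D+\delta,\Theta+\eta)$ with $(\delta,\eta)\in\mathcal T$.

On $\mathcal T$ the objective is $\|Z+\Omega/K\|^2$. This is the positive constant $\|\Omega/K\|^2$ plus $1/K$ times the function (3). It has a local minimum at 0 with positive definite Hessian. By the implicit function theorem, this minimum persists with positive value for all $Y$ near $Y_0$.

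Finally, restrict to $Y$ in general position. Choose two further vectors $a$ and $b$ that preserve general position. For each group $y_1,\dots,y_{d-1}$ of data points, write $b=c_0a+\sum_jc_jy_j$; all the coefficients are nonzero. The atoms $a$, $b$ and the $d-2$ intermediate partial sums 2-represent the group.

Padding the last group with generic points, we obtain an exact factorization with at most $2+(d-2)\lceil\frac m{d-1}\rceil$ atoms. Since $d(d-2)<(d-1)^2$, this is less than $n$ for large $n$. So the global minimum is zero. ∎

## 6 Conclusion

Over the reals, the rigidity count can be lowered to $\frac{d}{d-1}n$ up to lower-order terms, and no further. The saving has a cost in conditioning. By (3), a data error $\varepsilon$ moves a nearby exact dictionary by $O(\sqrt\varepsilon)$. Below (1) there is a nontrivial flex, and moving along it shows that this exponent cannot be improved.

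The exact value for $s\ge3$ remains open. Our error term comes only from the boundary of the lattice box and the fillers. A single finite stable framework with $(d-1)m=dn$ would reduce it to $O(1)$. Stresses of sparse planar incidence systems are studied from a different viewpoint in [9].
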